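# Near-linear iteration lower bounds for automatically designed counterfactual regret minimization algorithms

Claude

*Autonomous unpublished manuscript*

**Keywords:** Imperfect-information game; Nash equilibrium; Regret minimization; Lower bound

## Abstract

AutoCFR searches a language of update rules for fast variants of counterfactual regret minimization (CFR). We determine how much this search can gain in the worst case. Our lower bounds hold, in exact arithmetic, for every algorithm that treats information sets and actions with identical feedback identically. This includes every program in the language, of any size, even one trained on the test game.

For each $\delta>0$, we construct two-player zero-sum games with $N$ histories, depth $O_\delta(\log N)$ and $O_\delta(1)$ actions per information set. On these games, every such algorithm remains exploitable by one eighth of the payoff range after $N^{1-\delta}$ tree traversals. If depth is unrestricted, a simpler family requires $|\mathcal I|\log_2|\mathcal A|$ traversals, where $|\mathcal I|$ and $|\mathcal A|$ count information sets and actions. The exponents of $N$ and $|\mathcal I|$ cannot be raised above one when programs may use real constants. Consequently, the factor $|\mathcal I|$ in the $O(1/\sqrt T)$ guarantee of the learned algorithm DCFR+ can be replaced, for another program on shallow games, by about $\sqrt{|\mathcal I|}$, but by no smaller power.

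## 1. Introduction

Much of the progress in solving imperfect-information games has come from changing a few formulas inside CFR [2]. CFR+ [3], discounted CFR [4] and predictive CFR+ [5] all retain its tree traversal. They differ in how an information set turns its feedback into the next strategy.

Li, Xu, Fu, Fu and Xing [1] automated the design of these formulas. Their AutoCFR framework represents an update rule as a computational graph and improves it by evolution. It produced DCFR+, for which they state an exploitability bound of order
$$\Delta|\mathcal I|\sqrt{|\mathcal A|/T}\tag{1}$$
after $T$ iterations, where $\Delta$ is the payoff range. They also observe that their search visits only a small part of the program space. Later work uses language models to search for CFR variants [6].

How good could the best program in the AutoCFR space be? Lower bounds for individual variants do not answer this question. Neither do regret lower bounds, because a learned program need not minimize regret or return an average of its iterates. It may also contain constants fitted to the game.

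We answer the question by constructing games that are hard for all programs simultaneously. Our contributions are as follows.

- We give a simple game on which every program needs $|\mathcal I|\log_2|\mathcal A|$ traversals to bring exploitability below $\Delta/6$.
- Our main result gives games of logarithmic depth, with a bounded number of actions, on which every program needs a number of traversals nearly linear in the size of the entire tree to bring exploitability below $\Delta/8$.
- We show that these exponents are optimal. A short program with one real constant nearly attains the second bound. An unrestricted program tailored to the game attains the first, up to a constant factor, when the number of actions is bounded.

## 2. Preliminary

### 2.1. Notations

All games are finite, two-player and zero-sum, with perfect recall. We follow the notation of [1]. The set of histories is $\mathcal H$, and $d$ is the depth of the tree. Player $i$ has information sets $\mathcal I_i$ and utility $u_i$. We write $|\mathcal I|=\max_i|\mathcal I_i|$ and $|\mathcal A|=\max_I|\mathcal A(I)|$.

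For a behavioral profile $\sigma$, let $\pi_i^\sigma(I)$ be player $i$'s own probability of reaching $I\in\mathcal I_i$. Let $\pi_{-i}^\sigma(h)$ be the contribution of chance and the opponent to reaching $h$, and put $\pi_{-i}^\sigma(I)=\sum_{h\in I}\pi_{-i}^\sigma(h)$.

### 2.2. Exploitability and counterfactual regret

The **exploitability** of $\sigma$ is
$$e(\sigma)=\tfrac12\Big(\max_{\sigma_1'}u_1(\sigma_1',\sigma_2)+\max_{\sigma_2'}u_2(\sigma_1,\sigma_2')\Big).$$
It vanishes exactly at Nash equilibria.

Let $U_i^\sigma(h)$ be the expected payoff when play continues from $h$ under $\sigma$. The **counterfactual values** and **instantaneous regrets** are
$$v^\sigma(I,a)=\sum_{h\in I}\pi_{-i}^\sigma(h)U_i^\sigma(ha),\qquad r^\sigma(I,a)=v^\sigma(I,a)-\sum_{a'}\sigma(I,a')v^\sigma(I,a').$$

### 2.3. The AutoCFR search language

A **program** [1, Section 3.2 and Algorithm 2] keeps three vectors at each information set: a strategy $\sigma$, initially uniform, and vectors $R$ and $C$, initially zero. In each iteration, the same computational graph updates them at every information set.

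The inputs of the graph are these vectors, the instantaneous regrets, the reach probabilities, the iteration number and scalar constants. Its operations are coordinatewise arithmetic, exponentiation and comparisons, together with Sum, Mean and Normalize. The returned strategy is the normalization of $C$.

We consider programs that produce valid strategies on the game in question. The experiments in [1] limit graphs to 30 operations. Our lower bounds need no such limit.

## 3. Constructing hard games

We first isolate the two properties of the language that we use. We then describe the games.

### 3.1. Local algorithms

A **traversal** evaluates one profile $\sigma$. At every information set $I$ of each player $i$, it returns the **observation**
$$\big(v^\sigma(I,\cdot),\ \pi_i^\sigma(I),\ \pi_{-i}^\sigma(I)\big).$$
An iteration uses one traversal with simultaneous updates and two with alternating updates.

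**Definition 1.** An algorithm is **local** if, for every $T\ge0$, both its next profile and its output after $T$ traversals satisfy the following conditions.

- **(L1)** If two information sets of one player have the same action set and received equal observations in each of the $T$ traversals, they have the same strategy.
- **(L2)** If two actions at an information set had equal counterfactual values in each of the $T$ traversals, they have the same probability.

Every AutoCFR program is local. For (L1), equal observations produce equal stored vectors, by induction on the iteration. For (L2), every operation preserves equality between two coordinates of its vector inputs.

The definition also permits unlimited memory, arbitrary averaging and global parameters chosen with full knowledge of the game. It covers the variants in [2–5] with their usual uniform initialization and fallback, as well as the learned DCFR+ and NewPCFR+ of [1].

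### 3.2. The race game

In **Race$(n,m)$**, each player has information sets $I_0,\dots,I_{n-1}$ and observes nothing about the opponent. At $I_j$, the player chooses a word in $\{0,1\}^m$. The **level** of this action is $jm$ plus the number of leading ones in the word. The player proceeds to $I_{j+1}$ if the word is all ones and $j<n-1$, and otherwise stops.

A player's **number** is the level of their last action, with one exception. Level $nm$ gives the number $nm+X$, where $X$ is an independent geometric variable:
$$\Pr(X=j)=2^{-j-1},\qquad j\ge0.$$
For numbers $\ell_1,\ell_2$, player 1 receives $f(\ell_1-\ell_2)$, where
$$f(-x)=-f(x),\qquad f(1)=3,\qquad f(x)=1\quad(x\ge2).$$
We average over the geometric variables when defining terminal payoffs. The game is therefore finite, with $\Delta\le6$.

This is a modification of the bigger-number game of Zhang and Sandholm [7]. The reward 3 is chosen to create exact ties against a geometric distribution.

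### 3.3. The audit game

Fix integers $\lambda\ge3$ and $b\ge1$, and put
$$q=4\lambda+10,\qquad B=q^\lambda,\qquad k=\lambda b,\qquad n=B^k.$$
The game **Audit$(\lambda,b)$** consists of a sequence of questions followed by an audit.

**Questions.** Each question has a **position** in $\{1,\dots,n-1\}$ and consists of three moves.

1. Player 1 chooses an **answer** $a\in\{0,\dots,q-1\}$. Answer 0 is correct and the others are wrong.
2. Chance draws a **signal** $z\in\{0,\dots,q/2-1\}$ with probability $\kappa(z\mid a)$. We set $\kappa(0\mid0)=1$. For $a\ne0$, we set
$$\kappa(0\mid a)=\frac1{q-1},\qquad \kappa(z\mid a)=\frac2{q-1}\quad(z\ne0).$$
3. Player 2 announces a **verdict**, either accept or reject.

Player 1 observes the answers and verdicts. Player 2 observes the signals and verdicts. Chance outcomes of probability zero are omitted from the tree.

The pair $(a,z)$ is the question's **record**. Its **score** $\phi(a,z)$ is $1$ if $a=z=0$, is $-1$ if $a\ne0$ and $z=0$, and is $0$ otherwise. For all $a$ and $z$,
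$$\sum_{z'}\kappa(z'\mid a)=1,\qquad \sum_{a'}\kappa(z\mid a')=2,\qquad \sum_{a'}\kappa(z\mid a')\phi(a',z)=0.\tag{2}$$

**Positions.** Divide $[0,n]$ recursively into $B$ equal intervals until all intervals have length one. Implement each $B$-way division by $B-1$ binary splits, each cutting off the leftmost remaining piece. The resulting binary **search tree** has $2n-1$ nodes. A path from its root has at most $Bk$ edges, of which at most $k$ go left.

The positions are determined by a walk that starts at the root. One **step** at a node $[x,y]$ proceeds as follows.

1. If $x>0$, ask a question at position $x$. If it is rejected, **retreat** to the parent and end the step.
2. If the node is a leaf, **stay** there. Otherwise, ask a question at its split point. **Descend** right if it is accepted and left if it is rejected.

**The list.** The game maintains a list of $b$ entries. Initially these are placeholders, in a fixed order of age, with position 0 and score 1. Let $P$ be the least position in the list. An accepted question with position greater than $P$ replaces the oldest entry of position $P$. Thus $P$ never decreases, and every accepted question outside the list has position at most $P$.

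A question is **closed** if it has received its verdict, is outside the list, and has position at most $P+1$. Otherwise it is **open**. A closed question remains closed. The positions, the membership of the list and the open or closed status of each question depend only on the verdicts.

**The audit.** After each verdict and list update, the questioning stops if any of the following holds:

- (a) some closed question has a wrong answer;
- (b) $P=n-1$;
- (c) some closed question was rejected.

Put $\chi=1$ if (a) or (b) holds, and $\chi=0$ otherwise. Chance selects a list entry $j$ uniformly and tells player 2 which entry it selected. Player 2 chooses a **sign** $g\in\{-1,1\}$ and receives
$$g\,\chi\,\phi_j$$
from player 1, where $\phi_j$ is the entry's score. In particular, $\Delta\le2$.

Every step asks at least one question. The only possible exception is at the leaf $[0,1]$, but reaching that leaf requires a rejection at position 1, which triggers (c).

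## 4. Results and analysis

### 4.1. A linear lower bound

**Theorem 1.** *For all $n,m\ge1$, the game Race$(n,m)$ has $|\mathcal I|=n$ and $|\mathcal A|=2^m$. After any $T<|\mathcal I|\log_2|\mathcal A|$ traversals, every local algorithm returns a profile with exploitability at least $\Delta/6$.*

The proof is in Appendix A. For example, AutoCFR trains with at most 1,000 iterations per game. Within that budget, no program gets below $\Delta/6$ on the two-action game Race$(2001,1)$, even with alternating updates.

The game is easy outside the language. Each player has at most $n2^m$ reduced pure strategies, and one traversal evaluates all of them. Mirror prox [8] therefore reaches exploitability $\epsilon\Delta$ in $O((m+\log n)/\epsilon)$ traversals. For $m=1$ and constant accuracy, this is exponentially fewer than the best program needs.

### 4.2. A near-linear lower bound for shallow games

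The race game is deep, and its number of histories is quadratic in $n$. Neither feature is needed.

**Theorem 2.** *For every $\delta\in(0,1)$, there are a constant $C_\delta$ and games with arbitrarily large $|\mathcal I|$ such that*
$$|\mathcal A|\le C_\delta,\qquad d\le C_\delta\log|\mathcal I|,$$
*and every local algorithm returns a profile with exploitability at least $\Delta/8$ after any $T\le|\mathcal H|^{1-\delta}$ traversals.*

The games are the audit games, and they do not depend on the algorithm. With full traversals, reaching exploitability below $\Delta/8$ thus costs at least $|\mathcal H|^{2-\delta}$ node visits.

Appendix B proves the theorem in three parts.

First, player 2 can secure a payoff of $1/2$. To earn anything against an opponent who always answers correctly, however, she must favor the sign $+1$ at position $n-1$.

Second, a local algorithm advances by at most one position per traversal. At a position where player 1 still answers uniformly, the scores cancel by (2), so the two signs tie. Uniform signs in turn make the answers tie at higher positions.

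Third, the tree is small. Rule (a) cuts off branches that are no longer needed to maintain these ties. The unbalanced search leaves few other branches.

### 4.3. Matching upper bounds

**Theorem 3.** *Allow real constants in the search language, and use simultaneous updates.*

*(i) Let $\epsilon\in(0,1]$ and $\eta=\epsilon/(2d\Delta)$. Consider the program*
$$\sigma^{t+1}(I,a)=\sigma^t(I,a)\big(1+\eta r^{\sigma^t}(I,a)\big),\qquad C^t(I,a)=C^{t-1}(I,a)+\pi_i^{\sigma^t}(I)\sigma^t(I,a).$$
*Its exploitability is at most $\epsilon\Delta$ after any $T\ge4d|\mathcal I|\ln|\mathcal A|/\epsilon^2$ iterations.*

*(ii) For every game, some program, depending on the game and with no limit on its size, returns an exact Nash equilibrium within $2|\mathcal I||\mathcal A|$ iterations.*

The proofs are in Appendix C. Part (i) applies the known analysis of the Prod rule [9,10]. Part (ii) adapts colour refinement [11].

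For two-action games, Theorems 1 and 3(ii) determine the worst-case value of unlimited program search within a factor of four. The best program for the hardest game needs between $|\mathcal I|$ and $4|\mathcal I|$ simultaneous iterations to get below $\Delta/6$.

We can now say how far (1) can be improved.

**Corollary 1.** *Let $\alpha,\gamma\ge0$ and $\beta>0$, and let $K$ be any function. Suppose that, for every game and every $T\ge1$, some local algorithm achieves*
$$e\le K(|\mathcal A|)\,\Delta\,d^\gamma\,|\mathcal I|^\alpha/T^\beta$$
*in $T$ traversals. Then $\alpha\ge\beta$. This remains true with $|\mathcal H|$ in place of $|\mathcal I|$.*

**Proof.** Apply Theorem 2 with $T=\lfloor|\mathcal H|^{1-\delta}\rfloor$, and use $|\mathcal I|\le|\mathcal H|$. Letting the game grow gives $\alpha\ge\beta(1-\delta)$. Now let $\delta\to0$. ∎

With $\eta$ tuned to the horizon, Theorem 3(i) gives
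$$e\le2\Delta\sqrt{d|\mathcal I|\ln|\mathcal A|/T}.$$
At rate $1/\sqrt T$, the best exponent of $|\mathcal I|$ on games of logarithmic depth is therefore exactly $1/2$. At rate $1/T$, no exponent below one is possible.

### 4.4. Scope of the lower bounds

The proofs use exact ties. They do not cover random initialization, Monte Carlo sampling, or rounding errors that break ties. They also do not cover rules that read action labels or the shape of the subtree below an action. The AutoCFR language has no such inputs.

The constant $C_\delta$ grows rapidly as $\delta\to0$. Theorem 2 is an asymptotic worst-case statement and makes no prediction about standard poker benchmarks.

## 5. Related work

### 5.1. Lower bounds for game solving

Regret lower bounds for extensive-form decision problems appear in [12–14]. There, an adversary may change the payoffs between rounds, and the learner is judged by cumulative reward. Here the game is fixed and only the final output is judged.

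For matrix games, Kornowski and Shamir [15] proved that $\tilde\Omega(\epsilon^{-2/3})$ matrix-vector products are necessary. Karmarkar, O'Carroll and Sidford [16] matched this bound, and Wu and Fang [17] extended the lower bound to randomized algorithms. These results allow more general algorithms than ours. They cannot give polynomial dependence on game size at constant accuracy, since logarithmically many products suffice for matrix games.

The closest construction is the bigger-number game used against the double oracle algorithm in [7]. We are not aware of an earlier lower bound for the whole AutoCFR space, or of one that is nearly linear in the tree size at constant accuracy.

### 5.2. Proof techniques

Revealing one link of a chain per query is a classical method in oracle complexity [18]. Locating a disputed step by bisection is familiar from refereed games [19]. Our walk with retreats follows the noisy binary search of Feige, Raghavan, Peleg and Upfal [20]. The additional ingredients here are the cancelling signal (2) and the audit list, which preserve exact ties while pruning the tree to nearly linear size.

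## 6. Conclusion and future work

In the worst case, every AutoCFR program needs nearly linearly many traversals to reach a small constant exploitability, even on shallow games. Larger graphs, longer searches and better training games cannot remove this limit. Only an extension that violates (L1) or (L2) can do so.

Two questions remain. Does a single program reach any fixed accuracy in $O(|\mathcal I|)$ iterations on two-action games of arbitrary depth? And how much of Theorem 2 survives when each information set receives independent random bits?

## Appendix A. Proof of Theorem 1

Call a strategy **$t$-flat** if, at each information set, all actions of level at least $t$ have equal probability. A $t$-flat strategy is also $(t+1)$-flat.

**Lemma 1.** *Let $0\le t<nm$. Against a $t$-flat strategy, every number $\ell\ge t+1$ has expected payoff exactly 1.*

**Proof.** Put $F(x)=\mathbb E f(x-X)$. Then
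$$F(1)=\tfrac12\cdot3+\tfrac14\cdot0-\tfrac18\cdot3-\tfrac18=1.$$
Since $F(x)=\frac12f(x)+\frac12F(x-1)$, we have $F(x)=1$ for every integer $x\ge1$.

If the opponent's number is at most $t-1$, the payoff is 1. Conditional on the opponent's first $t$ bits being ones, flatness makes all later bits independent and fair. The opponent's number is then distributed as $t+X$, and the expected payoff is $F(\ell-t)=1$. ∎

**Proof of Theorem 1.** We show that the next profile and the output after $T<nm$ traversals are $T$-flat. For $T=0$, this follows from (L2).

For $T\ge1$, the first $T$ profiles are $(T-1)$-flat by induction. We have $\pi_{-i}^\sigma(I)=1$ at every information set. Lemma 1 therefore shows that every action of level at least $T$ had value 1 in all these traversals. Condition (L2) gives the claim.

Always choosing the all-ones word gives a number at least $nm\ge T+1$. By Lemma 1, this earns 1 against either output strategy. Hence $e\ge1\ge\Delta/6$. ∎

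## Appendix B. Proof of Theorem 2

Throughout, the game is Audit$(\lambda,b)$. We use the following terms for an integer $t\ge0$.

- An answered question is **$t$-hidden** at a history if it is open and its position exceeds $t$. A question awaiting its verdict is open.
- Two information sets are **$t$-twins** if they concern the same kind of move, follow the same verdicts and the same audited entry (if any), and differ only in the observed answers or signals of $t$-hidden questions.
- A profile is **$t$-blind** if it satisfies three conditions:
  - **(B1)** its strategies agree at $t$-twins;
  - **(B2)** answers are uniform at all positions greater than $t$;
  - **(B3)** the sign is uniform whenever the audited entry has position at least $t$.

The uniform profile is 0-blind, and every $t$-blind profile is $(t+1)$-blind.

**Lemma 2.** *Every play contains at most $2(Bk+2b)$ questions and at most $k+2b$ rejections. Moreover,*
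$$n-1\le|\mathcal I|\le|\mathcal H|=O\big(q^2b\,n^{1+8/\lambda}\big).$$

**Proof.** Consider a history at which a new question is about to be asked. Let $\rho$ be the least rejected position, or $n$ if there has been no rejection. Since neither (b) nor (c) holds, $P<\rho-1$. Every accepted question with position at least $\rho-1$ is therefore in the list, and there are at most $b-1$ such questions.

We charge each stay and each retreat to one of these questions.

The right endpoint of every visited node is $n$ or a rejected position, so it is at least $\rho$. A stay at $[x,x+1]$ thus contains an accepted question at position $x\ge\rho-1$.

A retreat from $[x,y]$ rejects position $x>0$, so $x\ge\rho$. The descent that it undoes contained an accepted question at $x$. This was the question at the split point for a right descent, and the first question of the step for a left descent.

Different stays and retreats are charged to different steps. Their total number is therefore at most $b-1$.

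Call a completed step **exceptional** if it is a stay, a retreat, or a descent that has been undone. There are at most $2(b-1)$ exceptional steps. The other steps form the path from the root to the current node. Each step contains at most two questions and at most one rejection, and a right descent contains no rejection. So far there have thus been at most $Bk+2(b-1)$ completed steps and $k+2(b-1)$ rejections. Allowing for the last step proves the first assertion.

Next we count the verdict sequences after which another question is asked. Such a sequence is determined by the current node, the indices and types of the exceptional steps, and whether a step is half finished. There are four types: left, right, stay and retreat. With $L=Bk+2b$, the number of sequences is at most
$$4n\sum_{j\le2b}\binom Lj4^j\le4n\left(\frac{4\mathrm eL}{2b}\right)^{2b}\le4n(11\lambda B)^{2b}\le4nB^{4b}=4n^{1+4/\lambda}.$$

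Fix one of these sequences. Since (a) does not hold, every closed question has record $(0,0)$. Every open question is in the list or was rejected. There are at most $k+3b\le2k$ open questions, and their records can be chosen in at most $q^{4k}=n^{4/\lambda}$ ways.

Player 1 therefore moves at no more than $4n^{1+8/\lambda}$ histories. Each has $O(q^2b)$ descendants before the next question or the end of the game. This bounds $|\mathcal H|$.

Finally, suppose that all answers are correct and the walk descends directly to an internal node $[x,y]$. Until the verdict at its split point, we have $P\le x\le y-2$ and $\rho\ge y$, so the questioning does not stop. Each of the $n-1$ split points is thus asked at some information set of player 1, and these information sets are distinct. ∎

**Lemma 3.** *Player 2 has a strategy that earns at least $1/2$ against every strategy of player 1.*

**Proof.** Player 2 accepts exactly when the signal is 0, and always chooses $g=1$. Every rejected question then has a wrong answer. Thus (c) implies (a), and $\chi=1$ in every play.

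Every list entry has score 1, except for accepted wrong answers, which have score $-1$. Let $W$ be the total number of accepted wrong answers. Conditional on the past, a wrong answer is accepted with probability $1/(q-1)$ and rejected with probability $(q-2)/(q-1)$. By Lemma 2,
$$\mathbb EW=\frac{\mathbb E[\text{number of rejections}]}{q-2}\le\frac{k+2b}{4\lambda+8}=\frac b4.$$
The expected payoff is at least $1-2\,\mathbb EW/b\ge1/2$. ∎

**Lemma 4.** *Let $\sigma$ be $t$-blind, and let $h$ be a history at which a player moves. Form $h'$ by replacing the records of some $t$-hidden questions with arbitrary records $(a,z)$ satisfying $\kappa(z\mid a)>0$.*

*(i) The sequence $h'$ is a history with the same kind of move. For each player $i$, we have $\pi_i^\sigma(h')=\pi_i^\sigma(h)$. If the move is a sign, the two histories have the same $\chi$.*

*(ii) If the move is an answer or a verdict, then $U_i^\sigma(h'c)=U_i^\sigma(hc)$ for every action $c$.*

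**Proof.** A question that is $t$-hidden at $h$ has been open, and hence $t$-hidden, ever since it was answered. Its record has therefore affected neither the stopping rule nor $\chi$. So $h'$ is a history of the same kind.

Corresponding decisions along $h$ and $h'$ are made at $t$-twins. The chosen actions agree, except for the changed answers, each of which has probability $1/q$ by (B2). Condition (B1) now proves (i).

For (ii), couple the continuations of $hc$ and $h'c$. As long as all changed questions remain open, the players move at $t$-twins and the stopping rule gives the same result. We may therefore use identical moves and chance outcomes in the two plays.

Suppose that a changed question closes. Its position exceeds $t$ and is at most $P+1$, so $P\ge t$ in both plays from then on. Whatever happens later, the audited entry has position at least $t$. By (B3), both conditional expected payoffs are zero.

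Otherwise, the plays stop together with the same $\chi$ and the same audited entry $j$. If its position is at least $t$, both conditional expected payoffs are again zero. If its position is smaller, it was not changed, so the scores agree. The signs are chosen at $t$-twins, and the expected payoffs agree. ∎

**Lemma 5.** *A traversal of a $t$-blind profile has the following properties.*

*(i) Any two $t$-twins receive the same observation.*

*(ii) At a question with position greater than $t$, all answers have the same counterfactual value.*

*(iii) If the audited entry has position greater than $t$, both signs have counterfactual value zero.*

**Proof.** Fix an information set $I$, and let $D$ be its set of $t$-hidden questions. Group the histories in $I$ by their records outside $D$. By Lemma 4(i), every twin of $I$ has corresponding groups. Within a group, the unobserved parts of the records in $D$ range freely, subject only to $\kappa>0$.

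Both players' own reach probabilities are constant on a group, and they agree between corresponding groups. The only varying chance factor is
$$\prod_{j\in D}\kappa(z_j\mid a_j).$$
If $I$ belongs to player 1, summing over a group means summing over the signals in $D$, which gives 1 by (2). If $I$ belongs to player 2, it means summing over the answers in $D$, which gives $2^{|D|}$. Neither sum depends on the twin. Hence the reach probabilities in the observations agree.

At answer and verdict information sets, Lemma 4(ii) shows that the continuation payoff of each action is also constant across corresponding groups. The counterfactual values therefore agree.

At a sign information set, the payoff is $g\chi\phi_j$, and $\chi$ is constant across corresponding groups. If $j$ has position at most $t$, then $j\notin D$. Its score is constant too, and the same argument applies.

If $j$ has position greater than $t$, then $j\in D$, because questions in the list are open. The sum over each group then contains the factor
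$$\sum_a\kappa(z_j\mid a)\phi(a,z_j)=0.$$
This proves (iii) and completes (i).

For (ii), fix a history $h$ at which the question is asked. The histories $haz$, over all possible records $(a,z)$, differ only in one $t$-hidden record. By Lemma 4(ii) and (B1), they have the same expected payoff. Thus $U_1^\sigma(ha)$ does not depend on $a$. ∎

**Proof of Theorem 2.** We claim that the next profile and the output after $T$ traversals are $T$-blind. For $T=0$, condition (L2) makes them uniform.

For $T\ge1$, the first $T$ profiles are $(T-1)$-blind by induction. Apply Lemma 5 to each with $t=T-1$. Part (i) and (L1) give (B1) at level $T$. Parts (ii) and (iii), together with (L2), give (B2) and (B3) at level $T$. This proves the claim.

Let $T\le n-1$. If player 1 always answers correctly, then $\chi=1$ only when $P=n-1$. In that case the audited entry has position $n-1$, and the output strategy of player 2 chooses a uniform sign. Player 1 can therefore earn 0 against the output. By Lemma 3, player 2 can earn $1/2$ against the output. Hence
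$$e\ge\tfrac14\ge\Delta/8.$$

Finally, fix $\lambda=\lceil9/\delta\rceil$ and let $b$ grow. Since $b=O(\log n)$, Lemma 2 gives $|\mathcal H|\le n^{1+9/\lambda}\le n^{1+\delta}$ for all large $b$. Thus $|\mathcal H|^{1-\delta}<n$. Moreover, $|\mathcal A|=q$ depends only on $\delta$, and
$$d\le6(Bk+2b)+2=O_\delta(\log n)=O_\delta(\log|\mathcal I|).\qquad∎$$

## Appendix C. Proof of Theorem 3

**Proof of part (i).** Write $r^t=r^{\sigma^t}$. Perfect recall gives
$$|r^t(I,a)|\le\Delta\pi_{-i}^{\sigma^t}(I)\le\Delta.$$
Since $\eta\Delta\le1/2$ and $\sum_a\sigma^t(I,a)r^t(I,a)=0$, the update preserves probability distributions. Use $\sigma^{T+1}(I,a)\le1$ and $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$ to obtain
$$\sum_{t=1}^Tr^t(I,a)\le\frac{\ln|\mathcal A|}\eta+\eta\Delta^2\sum_{t=1}^T\pi_{-i}^{\sigma^t}(I).$$

For a pure strategy $s$ of player $i$, telescoping along that player's decision tree gives
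$$u_i(s,\sigma_{-i}^t)-u_i(\sigma^t)=\sum_{I\in\mathcal I_i}\pi_i^s(I)\,r^t(I,s(I)).$$
The sum $\sum_I\pi_i^s(I)\pi_{-i}^{\sigma^t}(I)$ is the expected number of moves by player $i$ under $(s,\sigma_{-i}^t)$, so it is at most $d$. Each player's average regret is therefore at most
$$\frac{|\mathcal I|\ln|\mathcal A|}{\eta T}+\eta d\Delta^2\le\epsilon\Delta.$$
The output is the usual reach-weighted average. Its exploitability is half the sum of the two average regrets. ∎

**Proof of part (ii).** Let $S\le2|\mathcal I||\mathcal A|$ be the number of pairs $(I,a)$. We construct colourings $c_t$ of these pairs, starting with $c_0(I,a)=|\mathcal A(I)|$. They will have the following property:

$(*)$ If two pairs have the same colour, their information sets have the same multiset of colours.

Let $\mathcal P_t$ be the set of profiles that are constant on the colour classes of $c_t$. This is a compact convex set, and it contains the uniform profile by $(*)$. The set $\mathcal P_0$ contains only that profile.

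For each pair, $o^\sigma(I,a)=(r^\sigma(I,a),\pi_i^\sigma(I))$ is polynomial in $\sigma$. Choose $\sigma^{t+1}\in\mathcal P_t$ so that any two of these maps that agree at $\sigma^{t+1}$ agree throughout $\mathcal P_t$. Such a point exists because finitely many proper algebraic subsets cannot cover a convex set.

Let $c_{t+1}(I,a)$ be an integer that encodes both $(c_t(I,a),o^{\sigma^{t+1}}(I,a))$ and the multiset of these data over all actions at $I$. This colouring refines $c_t$ and satisfies $(*)$.

For some $t\le S-1$, the refinement splits no class. Then $o^\sigma$ is constant on colour classes for every $\sigma\in\mathcal P_t$. By $(*)$ and induction, all iterates and average strategies of vanilla CFR lie in $\mathcal P_t$. The exploitability of these averages tends to zero [2]. Compactness and continuity therefore give an exact equilibrium $\sigma^*\in\mathcal P_t$.

A program can compute $c_0$ using Sum and store later colours in $R$. The new colour and the next strategy are given by a finite table. Its arguments are the iteration number, the old colour, $o$, and the multiset described above. Comparisons implement equality tests, Sum counts multiplicities, and sums of products implement the table. At iteration $t+1\le S$, the program writes $\sigma^*$ into $C$ and keeps it there. ∎
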